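# Multiresolution low-rank formats are optimal up to constants on classes defined by scales and singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiresolution format of Mickelin and Karaman stores a tensor as a sum of low-rank tensors on nested grids. We compare it, in worst-case Frobenius error, with arbitrary compression schemes that record either $N$ bits or $N$ real numbers depending continuously on the input. For matrices, take any class invariant under rotations within each scale. If some scheme has error $\varepsilon$ on the class, then thresholding singular values scale by scale gives error $O(\varepsilon)$ with $O(N)$ real numbers. For tensors, take any class defined by upper bounds on the norm of each scale and on the errors of approximating the unfoldings of that scale with ranks $r\ge2$. There the multiresolution tensor-train format reaches squared error $(1+\delta)\varepsilon^2$ with at most $300(1+1/\delta)N$ real numbers. No constant depends on the class, the order of the tensor, its size or the number of grids. The approximations come from direct algorithms that choose all ranks from one penalty parameter.

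## 1. Introduction

The truncated singular value decomposition (SVD) is the best approximation of a matrix for a given rank, but it need not be the best for a given amount of memory. Mickelin and Karaman [14] exploit this by writing a matrix or tensor as a sum of low-rank terms on successively coarser grids. In their experiments, this compresses better than the SVD and the tensor-train (TT) format [15]. Their ranks are supplied by the user, and their convergence theorem is local.

In this article, we ask whether some other format could improve on theirs in the same way. A method built for one particular input can always do so, and the question therefore has to be posed for classes of inputs. For a large family of classes, described by scales and singular values, we show that no method gains more than an absolute constant factor.

Several lines of earlier work are related. Differences between resolutions are coded in the Laplacian pyramid [5], and are approximated by low-rank tensors in [4]. Standard truncation results [2, 8, 15] compare a tensor format with itself, with factors that grow with the order. Approximation rates of tensor networks are known for particular smoothness classes [1, 3, 16], and the entropy numbers of Schatten balls were determined in [9]. Comparison with all continuous methods goes back to DeVore, Howard and Micchelli [6]. The closest result in spirit is Donoho's theorem [7] that an unconditional basis gives the best compression exponent on a class invariant under shrinking coordinates and changing their signs. We borrow his strategy of inscribing boxes in the class, although our classes need not have such a basis. We also adapt the topological argument by which Siegel [17] reproved Khodulev's formula [11] for the widths of $\ell_q$ balls.

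Our competitors are all schemes that record $N$ bits, or $N$ real numbers depending continuously on the input. For matrices, the multiresolution format matches them up to constants on every single orbit of the rotations that preserve the grids. For tensors of any order, it matches them on every class given by upper bounds on the norms and the rank-$r$ truncation errors, $r\ge2$, of the individual scales. The main difficulty there is to obtain constants independent of the order, which we do through an exact duality between truncations and inscribed boxes. To our knowledge, this result is new even for one grid, where it concerns ordinary tensor trains.

Sections 2 and 3 fix notation and define the schemes and classes. Section 4 gives the algorithms. Sections 5 and 6 prove the optimality theorems, and Section 7 draws consequences, including a global guarantee for the algorithm of [14] with exact rounding. Two proofs are deferred to the appendices.

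## 2. Notation

Fix subspaces $V_0\subset\dots\subset V_L=\mathbb R^n$ whose dimensions satisfy
$$n_0\ge2,\qquad n_k\ge2n_{k-1}.$$
In [14], these are the spaces of block-constant vectors. We omit the one-point grid used there, which only makes the format smaller.

Let $P_k$ be the orthogonal projection onto $V_k$, with $P_{-1}=0$ and $n_{-1}=0$. The projection $Q_k=P_k-P_{k-1}$ has a range $W_k$ of dimension $m_k\ge\max(2,n_k/2)$. On tensors of order $d\ge2$, the operators
$$\Delta_k=P_k^{\otimes d}-P_{k-1}^{\otimes d}$$
are mutually orthogonal projections that sum to the identity. We call $\Delta_kT$ the $k$th *scale* of $T$.

The norm $\|\cdot\|$ is the Frobenius norm. Singular values $\sigma_i$ are listed in decreasing order and padded with zeros. For $1\le j\le d-1$, the unfolding $T_{(j)}$ uses the first $j$ indices as its row index, and its rank is the $j$th TT-rank of $T$. Its squared distance to the matrices of rank at most $r$ is
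$$\tau_{j,r}(T)=\sum_{i>r}\sigma_i(T_{(j)})^2.$$
In particular, $\tau_{j,0}(T)=\|T\|^2$. Applying $\Delta_k$ at most doubles the rank of each unfolding.

A *multiresolution representation* is a sum $X=\sum_kX_k$, where $X_k\in V_k^{\otimes d}$ is a tensor train with ranks $r_{k,j}$ and $r_{k,0}=r_{k,d}=1$. It stores
$$\sum_{k:\,X_k\ne0}n_k\sum_{j=1}^dr_{k,j-1}r_{k,j}$$
real numbers. We write $\operatorname{cost}(X)$ for the least such count. For matrices, a rank-one term on grid $k$ costs $2n_k$.

## 3. Compression schemes and tensor classes

**Definition 3.1.** A *scheme of size $N$* on a set $K$ of tensors consists of an encoder $E$ and an arbitrary decoder $D$. The scheme is *continuous* if $E:K\to\mathbb R^N$ is continuous, and *binary* if $E$ is any map $K\to\{0,1\}^N$. We consider these two kinds. Its *error* is $\sup_{T\in K}\|T-D(E(T))\|$.

A scheme may depend on $K$, and its running time is unrestricted. Some condition on real-valued encoders is necessary, since otherwise one number could hold the entire input.

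**Definition 3.2.** Let $\mathcal G=\prod_kO(W_k)$ be the group of orthogonal matrices preserving every $V_k$. The *orbit* of a matrix $A$ and the *hull* of a tensor $T$ are
$$\mathcal O(A)=\{UAV^T:U,V\in\mathcal G\},$$
$$\mathcal H(T)=\{S:\tau_{j,r}(\Delta_kS)\le\tau_{j,r}(\Delta_kT)\text{ for all }k,j\text{ and }r=0,2,3,4,\dots\}.$$
A class is *invariant* if it contains the orbit of each of its members, and *solid* if it contains the hull of each of its members.

Any condition on the singular values of filtered matrices $\sum_{k,l}\omega_{kl}Q_kAQ_l$ defines an invariant class. Examples are rank bounds, Schatten balls, and discrete $L_2$-Sobolev balls of isotropic, anisotropic or mixed smoothness, defined through the $Q_k$. Unions, intersections and sums of invariant classes are invariant.

A solid class expresses that each scale is small or close to low rank. The hull imposes no condition at $r=1$; note that the scales of a rank-one tensor already have rank two in general. Neither notion covers spatial sparsity.

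### 3.1. Motivating example

Take $n_k=2^{k+1}$ and $l=2k+1$, so that $n_l=n_k^2$. For a unit vector $u\in W_l$, let
$$A=m_k^{-1/2}Q_k+uu^T.\tag{3.1}$$
Then $\|A\|^2=2$ and $\operatorname{cost}(A)\le4n_k^2$. An approximation on a single grid with error at most $1/2$ must use grid $l$ or a finer one. By the Eckart–Young theorem, it must have rank at least $3m_k/4$. It therefore stores at least $3n_k^3/4$ numbers.

Both bounds hold throughout $\mathcal O(A)$. A specialized method could store $A$ itself more cheaply by recognizing the projection $Q_k$ and the vector $u$. Theorem 5.1 shows that no scheme retains more than a constant-factor advantage on the whole orbit.

## 4. Direct decomposition algorithms

Both algorithms take a penalty $\mu>0$, the price of one stored number in units of squared error.

### 4.1. Matrices

We have the orthogonal decomposition
$$A=\sum_k\bigl(Q_kAP_k+P_{k-1}AQ_k\bigr).$$
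Call $Q_kAP_k$ the *row strip* and $Q_kA^TP_{k-1}$ the *column strip* of level $k$. Their singular values are constant on $\mathcal O(A)$.

> **Algorithm 1.** In each strip of level $k$, keep the singular triplets with $\sigma_i^2>2\mu n_k$. Reassemble the truncated strips into $X$.

The errors in different strips are orthogonal, so
$$\|A-X\|^2+\mu\operatorname{cost}(X)\le\Theta_\mu(A):=\sum_k\ \sum_{\text{strips }B\text{ of level }k}\ \sum_i\min\bigl(\sigma_i(B)^2,2\mu n_k\bigr).\tag{4.1}$$

### 4.2. Tensors

In $V_k^{\otimes d}$, the ranks of adjacent unfoldings differ by a factor of at most $n_k$. One truncation therefore controls several ranks, and we should pay for it only once.

For positive integers $\mathbf r=(r_0,\dots,r_d)$ with $r_0=r_d=1$, call $j\in\{1,\dots,d-1\}$ *active* if $r_j<n_k\min(r_{j-1},r_{j+1})$. Put
$$F_k(\mathbf r)=\sum_{j\text{ active}}\tau_{j,r_j}(\Delta_kT)+4\mu n_k\sum_{j=1}^dr_{j-1}r_j,$$
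$$\psi_k=\min\Bigl(\|\Delta_kT\|^2,\ \min_{\mathbf r}F_k(\mathbf r)\Bigr),\qquad\Psi_\mu(T)=\sum_k\psi_k.$$
The following is a variant of the truncation estimate in [8].

**Lemma 4.1.** *Let $B\in V_k^{\otimes d}$ and $c\ge1$, and let $j_1<\dots<j_s$ be the active indices. For each active $j$, let $0\preceq C_j\preceq I$ be an operator on the first $j$ modes of rank at most $cr_j$. Then $Y=C_{j_1}\cdots C_{j_s}B$ has $j$th TT-rank at most $cr_j$ for every $j$, and*
$$\|B-Y\|^2\le\sum_{j\text{ active}}\langle B,(I-C_j)B\rangle.$$

*Proof.* For active $j$, the operators applied after $C_j$ act on the first $j$ modes, so $\operatorname{rank}Y_{(j)}\le cr_j$. An inactive $j$ has a neighbor $i$ with $n_kr_i\le r_j$, and $\operatorname{rank}Y_{(j)}\le n_k\operatorname{rank}Y_{(i)}$. The trivial unfoldings $i=0,d$ have rank at most one. Induction on the value of $r_j$ proves the rank bounds.

If $0\preceq C\preceq I$, convexity of the square in an eigenbasis of $C$ gives
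$$\|B-CZ\|^2=\|(I-C)B+C(B-Z)\|^2\le\langle B,(I-C)B\rangle+\|B-Z\|^2.$$
Apply this once for each factor. ∎

> **Algorithm 2.** For each $k$:
> 1. If $\psi_k=\|\Delta_kT\|^2$, set $Y_k=0$.
> 2. Otherwise choose $\mathbf r$ minimizing $F_k$. For active $j$, let $C_j$ project onto the leading $r_j$ left singular vectors of $(\Delta_kT)_{(j)}$, or onto all of them if there are fewer. Form $Y_k$ from $B=\Delta_kT$ as in Lemma 4.1.
>
> Return $X=\sum_k\Delta_kY_k$.

The term $\Delta_kY_k$ has ranks at most $2r_j$, and the errors $\Delta_k(\Delta_kT-Y_k)$ are orthogonal. Hence
$$\|T-X\|^2+\mu\operatorname{cost}(X)\le\Psi_\mu(T).\tag{4.2}$$

Suppose $T$ is given with TT-ranks at most $R$. Capping all $r_j$ at $2R$ does not increase $F_k$. Each term of $F_k$ involves at most three consecutive ranks, so dynamic programming minimizes it in $O(dR^3)$ operations. Once the cores are expressed in the singular vector bases, applying the $C_j$ amounts to deleting core indices. For block-constant spaces, the total cost is $O(dnR^3)$, with the usual operation count for SVDs.

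## 5. Optimality for matrices

**Theorem 5.1.** *Suppose a scheme of size $N$ has error $\varepsilon$ on $\mathcal O(A)$. For every $\mu>0$, the output of Algorithm 1 satisfies*
$$\|A-X\|^2+\mu\operatorname{cost}(X)\le\Theta_\mu(A)\le
\begin{cases}8\varepsilon^2+128\mu N&\text{for a continuous scheme},\\ 192(\varepsilon^2+\mu N)&\text{for a binary scheme}.\end{cases}$$
*In particular, if a continuous scheme of size $N\ge1$ has error $\varepsilon>0$ on an invariant class, then $\mu=\varepsilon^2/(16N)$ gives error at most $4\varepsilon$ and cost at most $256N$ on the whole class.*

We need a matrix version of the clipping argument in [17]. Its rank count is what makes a singular vector cost a number of parameters proportional to its length.

**Lemma 5.2.** *For finitely many indices $\nu$, let $p_\nu\ge h_\nu\ge1$ and $g_\nu=p_\nu-h_\nu+1$. Let $\Sigma_\nu$ be diagonal with entries $s_{\nu,1}\ge\dots\ge s_{\nu,h_\nu}\ge0$. Let $\mathcal B$ be the set of tuples $Z=(Z_\nu)$ of $p_\nu\times h_\nu$ matrices of spectral norm at most one. Suppose $f:\mathcal B\to K$ is continuous and*
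$$\|f(Z)-f(-Z)\|^2\ge4\sum_\nu\|Z_\nu\Sigma_\nu\|^2.$$
*Then every continuous scheme of size $N$ and error $\varepsilon$ on $K$ satisfies, for all $\lambda>0$,*
$$\sum_{\nu,i}\min(s_{\nu,i}^2,\lambda g_\nu)\le\varepsilon^2+\lambda N.$$

*Proof.* We may assume $N<\sum p_\nu h_\nu$, since otherwise the claim is immediate. Call an integer vector $c$ with $0\le c_\nu\le h_\nu$ *small* if $\sum c_\nu g_\nu\le N$.

Among all tuples of matrices, those with $\dim\ker Z_\nu=c_\nu$ form a scaling-invariant manifold of codimension
$$\sum_\nu c_\nu(p_\nu-h_\nu+c_\nu)\ge\sum_\nu c_\nu g_\nu.$$
A generic subspace of dimension $N+1$ contains no nonzero point of those manifolds whose codimension exceeds $N$. On its unit sphere $\mathbb S^N$, every tuple therefore has a small vector of kernel dimensions. With the convention $\sigma_0=1$, the continuous function
$$Z\mapsto\max_{c\text{ small}}\ \min_\nu\ \sigma_{h_\nu-c_\nu}(Z_\nu)$$
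has a positive minimum $\theta$ on $\mathbb S^N$.

Obtain $\widetilde Z$ by replacing each singular value $\sigma$ of each $Z_\nu$ with $\min(\sigma/\theta,1)$. This is a continuous odd map from $\mathbb S^N$ to $\mathcal B$. The Borsuk–Ulam theorem says that a continuous map $\mathbb S^N\to\mathbb R^N$ identifies some antipodal pair. Hence there is a $Z$ with $E(f(\widetilde Z))=E(f(-\widetilde Z))$, and these two tensors are at distance at most $2\varepsilon$.

For some small $c$, each $\widetilde Z_\nu^T\widetilde Z_\nu$ dominates a projection of rank $h_\nu-c_\nu$. Thus
$$\varepsilon^2\ge\sum_\nu\operatorname{tr}\bigl(\Sigma_\nu^2\widetilde Z_\nu^T\widetilde Z_\nu\bigr)\ge\sum_\nu\sum_{i>c_\nu}s_{\nu,i}^2.$$
Adding $\lambda N\ge\lambda\sum c_\nu g_\nu$ finishes the proof. ∎

*Proof of Theorem 5.1 for continuous schemes.* Use the left singular vectors of $Q_kAP_k$ as a basis of $W_k$. Put $h_k=\lceil m_k/4\rceil$ and $p_k=m_k-h_k$. Then $p_k\ge h_k$ and
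$$g_k\ge(m_k-1)/2\ge n_k/8.$$
Let $\Sigma_k$ contain the $h_k$ largest singular values of the row strip. For $Z\in\mathcal B$, define $U(Z)\in\mathcal G$ by the orthogonal blocks
$$U_k=\begin{pmatrix}(I-Z_k^TZ_k)^{1/2}&-Z_k^T\\ Z_k&(I-Z_kZ_k^T)^{1/2}\end{pmatrix}.$$
The map $f(Z)=U(Z)A$ is continuous, takes values in $\mathcal O(A)$, and satisfies
$$\|f(Z)-f(-Z)\|^2\ge\sum_k\|(U(Z)-U(-Z))Q_kAP_k\|^2\ge4\sum_k\|Z_k\Sigma_k\|^2.$$

Apply Lemma 5.2 with $\lambda=16\mu$. The first $h_k$ singular values account for at least a quarter of the contribution of the strip to (4.1). The row strips therefore contribute at most $4(\varepsilon^2+16\mu N)$ to $\Theta_\mu(A)$. The same argument with $f(Z)=AU(Z)^T$ bounds the contribution of the column strips. ∎

The binary case follows from a stronger statement, which concerns typical members of an orbit and counts bits on both sides. A *code* is a prefix-free set of binary strings $c$, each assigned a matrix $Y_c$. Its combined length and distortion is
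$$J(A)=\inf_c\bigl(|c|+\|A-Y_c\|^2/\mu\bigr).$$
Define
$$\Phi_\mu(A)=\sum_k\ \sum_{\text{strips }B\text{ of level }k}n_k\sum_i\log\Bigl(1+\frac{\sigma_i(B)^2}{\mu n_k}\Bigr).$$

**Theorem 5.3.**

1. *Quantizing Algorithm 1 gives an explicit code, depending only on $\mu$ and the grids, with $J(A)\le1+16\Phi_\mu(A)$ for all $A$.*
2. *For every code, every $A$, and independent Haar-distributed $U,V\in\mathcal G$,*
$$\mathbb E\,e^{-J(UAV^T)}\le e^{-\Phi_\mu(A)/96}.$$
*In particular, $J>\Phi_\mu(A)/192$ outside a fraction $e^{-\Phi_\mu(A)/192}$ of the orbit.*

Appendix A contains the proof. A binary scheme gives a code with $J\le N+\varepsilon^2/\mu$ on the orbit, so $\Phi_\mu(A)\le96(N+\varepsilon^2/\mu)$. Since $\min(t,2)\le2\log(1+t)$, we have $\Theta_\mu\le2\mu\Phi_\mu$. This completes the proof of Theorem 5.1.

## 6. Optimality for tensors

**Theorem 6.1.** *Let $T$ have any order $d\ge2$, and suppose a continuous or binary scheme of size $N$ has error $\varepsilon$ on $\mathcal H(T)$. For every $\mu>0$, the output of Algorithm 2 satisfies*
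$$\|T-X\|^2+\mu\operatorname{cost}(X)\le\Psi_\mu(T)\le\varepsilon^2+300\mu N.$$
*In particular, if a scheme of size $N\ge1$ has error $\varepsilon>0$ on a solid class and $\delta>0$, then $\mu=\delta\varepsilon^2/(300N)$ gives, on the whole class,*
$$\|T-X\|^2\le(1+\delta)\varepsilon^2,\qquad\operatorname{cost}(X)\le300(1+1/\delta)N.$$

The obvious lower bound varies one TT-core, while the usual upper bound adds the sizes of $d$ cores and the errors of $d-1$ truncations. To close this gap, we inscribe in the hull a box that accounts for all cores and all active truncations together.

Given orthonormal tensors $e_x$ and weights $w_x\ge0$, the associated *box* is
$$\Bigl\{\sum_xz_x\sqrt{w_x}\,e_x:|z_x|\le1\Bigr\}.$$

**Lemma 6.2.** *If $K$ contains a box with all $w_x\le\lambda$, then every scheme of size $N$ and error $\varepsilon$ on $K$ satisfies*
$$\sum_xw_x\le\varepsilon^2+\tfrac32\lambda N.$$

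*Proof.* For continuous schemes, use Lemma 5.2 with $1\times1$ blocks.

For binary schemes, let $S$ be a uniformly random vertex of the box. For a fixed $Y$, put $y_x=\langle Y,e_x\rangle$. The inequality $\cosh t\le e^{t^2/2}$ gives
$$\mathbb E\,e^{-\|S-Y\|^2/(2\lambda)}\le\prod_xe^{-(w_x+y_x^2)/(2\lambda)}\cosh\frac{y_x\sqrt{w_x}}\lambda\le e^{-\sum_xw_x/(2\lambda)}.$$
Summing over the decoder's outputs gives $e^{-\varepsilon^2/(2\lambda)}\le2^Ne^{-\sum_xw_x/(2\lambda)}$. Finally, $2\log2<3/2$. ∎

The weights will come from a planar packing problem. A *quadrant* is a set
$$O=\{(\xi,\eta):\xi\ge\alpha(O),\ \eta\ge\beta(O)\}.$$
The next lemma is an instance of the greedy duality for totally balanced matrices of Hoffman, Kolen and Sakarovitch [10]. We include a proof.

**Lemma 6.3.** *Take finitely many points in the plane, finitely many quadrants with prices $\gamma(O)\ge0$, and $\lambda>0$. There are weights $w_x\in[0,\lambda]$ on the points and a subfamily $\mathcal S$ of quadrants such that $\sum_{x\in O}w_x\le\gamma(O)$ for every $O$, and*
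$$\sum_xw_x=\sum_{O\in\mathcal S}\gamma(O)+\lambda\cdot\#\{\text{points not covered by }\mathcal S\}.$$

*Proof.* Process the points in order of increasing $\eta$, giving each the largest weight that the constraints allow. Call a quadrant *tight* once its weight equals its price. If $w_x<\lambda$, some quadrant containing $x$ is tight just after $x$ is processed. Let $O_x$ be such a quadrant with the least $\alpha$.

Now go through the points in reverse order. Whenever $w_x<\lambda$ and $x$ is not yet covered, add $O_x$ to $\mathcal S$. All chosen quadrants are tight, and all uncovered points have weight $\lambda$. It remains to show that no point $z$ of positive weight is covered twice.

Suppose $z\in O_x\cap O_y$, where both quadrants were chosen and $y$ precedes $x$ in the original order. Then $y\notin O_x$. Since $O_y$ is tight after $y$ is processed, $z$ does not come after $y$. Thus $\beta(O_x)\le\eta(z)\le\eta(y)$, and $y\notin O_x$ forces $\xi(y)<\alpha(O_x)$. Consequently,
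$$\alpha(O_y)\le\xi(y)<\alpha(O_x)\le\xi(x),\qquad\beta(O_y)\le\eta(y)\le\eta(x).$$
So $O_y$ contains $x$, was tight when $x$ was processed, and has smaller $\alpha$ than $O_x$. This contradicts the choice of $O_x$. ∎

**Lemma 6.4.** *For each $k$, the range of $\Delta_k$ contains a box with weights $w_x\le192\mu$ and $\sum_xw_x\ge\psi_k$, all of whose members $S$ satisfy $\tau_{j,r}(S)\le\tau_{j,r}(\Delta_kT)$ for every $j$ and every $r\ne1$.*

*Proof.* Write $B=\Delta_kT$, $b=n_k$ and $m=m_k$. Choose an orthonormal basis $e_0,\dots,e_{b-1}$ of $V_k$ whose first $m$ vectors span $W_k$. For $x\in\Omega=\{0,\dots,b-1\}^d$, put $e_x=e_{x_1}\otimes\dots\otimes e_{x_d}$. The range of $\Delta_k$ is spanned by the $e_x$ with $x$ in the set $\Omega'$ of strings having some digit less than $m$.

Place $x$ in the plane by reading its digits in both directions:
$$\xi(x)=\sum_{i=1}^dx_ib^{-i},\qquad\eta(x)=\sum_{i=1}^dx_ib^{i-d-1}.$$
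In the $j$th unfolding, we can number the row of $x$ by $\lfloor b^j\xi(x)\rfloor$ and its column by $\lfloor b^{d-j}\eta(x)\rfloor$. The entries outside the first $h$ rows and the first $h$ columns are then those in the quadrant
$$O_{j,h}=\{\xi\ge hb^{-j},\ \eta\ge hb^{j-d}\}.$$
For $1\le j\le d-1$ and $1\le h\le b^d$, give $O_{j,h}$ the price $\tau_{j,2h+1}(B)$. Give $O_0=\{\xi\ge0,\eta\ge0\}$ the price $\|B\|^2$. Apply Lemma 6.3 to $\Omega'$ with $\lambda=192\mu$.

*The box satisfies the constraints.* Let $S$ lie in the box. The price of $O_0$ gives $\|S\|\le\|B\|$. For $r\ge2$, put $h=\lfloor r/2\rfloor$. Deleting the entries in $O_{j,h}$ leaves an unfolding supported on $h$ rows and $h$ columns, whose rank is at most $r$. Hence
$$\tau_{j,r}(S)\le\sum_{x\in O_{j,h}}w_x\le\tau_{j,2h+1}(B)\le\tau_{j,r}(B).$$

*The chosen quadrants give a rank vector.* If $O_0\in\mathcal S$, then $\sum w_x\ge\|B\|^2\ge\psi_k$ and we are done. Otherwise define, for $0\le j\le d$,
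$$H_j=\min\Bigl(b^j,\ b^{d-j},\ \min_{O_{i,h}\in\mathcal S}h\,b^{|i-j|}\Bigr),$$
$$r_j=\min\Bigl(b^j,\ b^{d-j},\ \min_{O_{i,h}\in\mathcal S}(2h+1)\,b^{|i-j|}\Bigr).$$
Then $r_0=r_d=1$ and $r_j\le3H_j$.

Let $1\le j\le d-1$. If the minimum defining $r_j$ is attained by $b^j$, by $b^{d-j}$, or by a term with $i\ne j$, then a neighboring rank is at most $r_j/b$, so $j$ is inactive. Each active $j$ therefore has $r_j=2h+1$ for some $O_{j,h}\in\mathcal S$. Writing $\Lambda=\sum_{j=1}^dbH_{j-1}H_j$, we obtain
$$\psi_k\le F_k(\mathbf r)\le\sum_{O\in\mathcal S}\gamma(O)+36\mu\Lambda.\tag{6.1}$$

*Many points are uncovered.* For $1\le j\le d$, let
$$\Omega_j=\{x\in\Omega:\xi(x)<H_{j-1}b^{1-j},\ \eta(x)<H_jb^{j-d}\}.$$
This set has $bH_{j-1}H_j$ elements. It misses every $O_{i,h}\in\mathcal S$, by the condition on $\xi$ when $i<j$ and by the condition on $\eta$ when $i\ge j$.

Consecutive values of $H_j$ differ by a factor of at most $b$. Hence $H_jb^{-j}$ is nonincreasing and $H_jb^{j-d}$ is nondecreasing. It follows that
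$$\Omega_{j+1}\cap(\Omega_1\cup\dots\cup\Omega_j)=\{x\in\Omega:\xi(x)<H_jb^{-j},\ \eta(x)<H_jb^{j-d}\},$$
which has $H_j^2$ elements. Also, $H_{j-1}^2+H_j^2\le(b+1/b)H_{j-1}H_j$. Therefore
$$\Bigl|\bigcup_j\Omega_j\Bigr|=\Lambda-\sum_{j=1}^{d-1}H_j^2\ge\Lambda-\frac12\sum_{j=1}^d(H_{j-1}^2+H_j^2)\ge\frac{1-b^{-2}}2\Lambda\ge\frac38\Lambda.$$

At least half of this union lies in $\Omega'$. Indeed, if a string in the union has all digits at least $m$, subtract $m$ from its first digit. This map is injective. It stays in the union because it decreases $\xi$ and $\eta$, and it lands in $\Omega'$ because $b\le2m$.

Thus at least $3\Lambda/16$ points of $\Omega'$ are uncovered. Since $192\cdot3/16=36$, Lemma 6.3 and (6.1) give $\sum w_x\ge\psi_k$. ∎

*Proof of Theorem 6.1.* The boxes of Lemma 6.4 lie in mutually orthogonal scales. Their sum is a box in $\mathcal H(T)$ of total weight at least $\Psi_\mu(T)$. Lemma 6.2 gives $\Psi_\mu(T)\le\varepsilon^2+288\mu N$. Combine this with (4.2). ∎

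For order three, which covers the hyperspectral and video data in [14], a smaller hull suffices. Let $\mathcal H^*(T)$ consist of the tensors $S$ such that
$$\tau_{j,r}(MS)\le\tau_{j,r}(MT)$$
for $j=1,2$, all $r\ge0$, and every filter $M=\sum_k\omega_k\Delta_k$ with real $\omega_k$. These conditions include $r=1$, and taking $M=I$ constrains the unfoldings of $S$ itself.

**Theorem 6.5.** *Let $d=3$. If a continuous or binary scheme of size $N$ has error $\varepsilon$ on $\mathcal H^*(T)$, then $\Psi_\mu(T)\le35(\varepsilon^2+3\mu N)$ for every $\mu>0$.*

*Proof.* Ignore levels with $\psi_k=0$, and put $\delta_k=\psi_k/35$. Let $p_k,q_k$ be the least nonnegative integers with
$$\tau_{1,2p_k}(\Delta_kT)\le\delta_k,\qquad\tau_{2,2q_k}(\Delta_kT)\le\delta_k.$$
Since $\delta_k<\|\Delta_kT\|^2$, we have $1\le p_k,q_k\le n_k$. Moreover,
$$35\delta_k\le F_k(1,2p_k,2q_k,1)\le2\delta_k+32\mu n_kp_kq_k,$$
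so $\delta_k\le\mu n_kp_kq_k$.

Choose an orthonormal basis $u_1,\dots,u_n$ whose first $n_k$ vectors span $V_k$ for every $k$. At level $k$, give the weight $\delta_k/(p_km_kq_k)\le2\mu$ to each tensor
$$u_a\otimes u_b\otimes u_c,\qquad a\le p_k,\quad n_{k-1}<b\le n_k,\quad c\le q_k.$$
These tensors lie in the range of $\Delta_k$. Together they define a box of total weight $\Psi_\mu(T)/35$.

Let $S$ be in this box. Fix $M$ and $r$, and let $Y$ be a best approximation of $MT$ whose first unfolding has rank at most $r$. The levels with $p_k\le r$ occupy only the first $r$ rows of $(MS)_{(1)}$. By minimality of $p_k$,
$$\tau_{1,r}(MS)\le\sum_{k:\,p_k>r}\omega_k^2\delta_k\le\sum_k\omega_k^2\tau_{1,2r}(\Delta_kT)\le\sum_k\|\Delta_k(MT-Y)\|^2=\tau_{1,r}(MT).$$
The second unfolding is treated in the same way. The box therefore lies in $\mathcal H^*(T)$, and Lemma 6.2 applies with $\lambda=2\mu$. ∎

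## 7. Applications

### 7.1. The optimal trade-off between size and error

Algorithms 1 and 2 are discontinuous. The next theorem shows that this gives them at most a constant-factor advantage on an orbit or a hull. Let $\mathcal W_\mu(K)$ be the infimum of $\varepsilon^2+\mu N$ over all continuous schemes on $K$.

**Theorem 7.1.** *For every matrix $A$, tensor $T$ and $\mu>0$,*
$$\frac{\Theta_\mu(A)}{128}\le\mathcal W_\mu(\mathcal O(A))\le2\Theta_\mu(A),\qquad\frac{\Psi_\mu(T)}{300}\le\mathcal W_\mu(\mathcal H(T))\le5\Psi_\mu(T).$$

The lower bounds are Theorems 5.1 and 6.1, and the upper bounds are proved in Appendix B. The best performance of any continuous method on these sets can thus be computed from singular values, up to absolute constants.

### 7.2. The largest possible gain over the SVD

A multiresolution matrix of cost $N$ uses only grids with $2n_k\le N$, and its ranks satisfy $r_k\le\min(n_k,N/(2n_k))$. Summing two geometric series gives $\sum r_k\le4\sqrt{N/2}$. The matrix can therefore be stored on its finest grid with at most $3N^{3/2}$ numbers.

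By Theorem 5.1, if a scheme of size $N\ge1$ has error $\varepsilon>0$ on an invariant class, then each member has a truncated SVD on a suitable single grid with error $O(\varepsilon)$ and storage $O(N^{3/2})$. The exponent $3/2$ cannot be lowered: the orbit of (3.1) has an exact continuous scheme of size at most $8n_k^2$, by the embedding in Appendix B.

### 7.3. The alternating algorithm

**Theorem 7.2.** *Let $X$ be the output of Algorithm 1 or 2 for $T$. Run [14, Alg. 1] from its zero initial guess, with the ranks of the terms $\Delta_kX$ and with exact best approximations in its rounding steps. After the first sweep, and after every later one, its error is at most $\|T-X\|$.*

*Proof.* In the first sweep, $T_k$ is a best approximation of $P_k^{\otimes d}T-\sum_{l<k}T_l$ with the given ranks. Put $R_k=P_k^{\otimes d}T-\sum_{l\le k}T_l$ and $R_{-1}=0$. The tensor being approximated is $R_{k-1}+\Delta_kT$, and $R_{k-1}$ is orthogonal to the range of $\Delta_k$. Comparison with $\Delta_kX$ gives
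$$\|R_k\|^2\le\|R_{k-1}\|^2+\|\Delta_k(T-X)\|^2.$$
Sum over $k$. Later sweeps do not increase the error. ∎

With these ranks, the alternating algorithm inherits the bounds of Theorems 5.1, 6.1 and 6.5. For matrices, exact rounding is an SVD. For $d\ge3$, Theorem 7.2 does not cover quasi-optimal rounding, but Algorithm 2 itself needs no exact rounding.

### 7.4. Sobolev-type norms

Let $M=\sum\omega_k\Delta_k$ with all $\omega_k>0$, and measure errors by $\|M(T-X)\|$. The choice $\omega_k=n_k^s$ gives a discrete Sobolev norm. The map $M$ sends orbits to orbits and hulls to hulls, and $M^{-1}$ preserves the ranks of each scale. Compressing $MT$ and then applying $M^{-1}$ therefore gives Theorems 5.1, 6.1 and 6.5 in these norms, with the same constants.

## 8. Conclusion

On invariant classes of matrices and solid classes of tensors, the multiresolution format is within absolute constants of every continuous or binary scheme, and direct algorithms attain this performance. We have not optimized the constants. For $d\ge3$, the benchmark is the worst case over a hull, and the storage of the format is counted in real numbers. We leave open a bit-for-bit version in that case, as well as the extension of Theorem 6.5 to higher orders.

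## Appendix A. Proof of Theorem 5.3

*Part 1.* Write a level-$k$ strip in fixed orthonormal coordinates as $B=\sum\sigma_iu_iv_i^T$. It has at most $b=n_k$ rows and columns. Put $t_i=\sigma_i^2/(\mu b)$, and let $r$ be the number of indices with $t_i>2$.

For $i\le r$, round the entries of $\sigma_iv_i$ to the nearest multiples of $\sqrt\mu$, obtaining $y_i=\sigma_iv_i+f_i$. Apply Gram–Schmidt to the $y_i$ to get $z_i$, with $z_i=0$ if $y_i$ depends on its predecessors. Round $Bz_i$ in the same way to get $x_i$. Each rounding has squared error at most $\mu b/4$. From the $x_i$ and $y_i$, the decoder forms $\widehat B=\sum x_iz_i^T$.

Let $P=\sum z_iz_i^T$. Since $\|B-BP\|\le\|B-\sum_{i\le r}u_iy_i^T\|$, we have
$$\|B-\widehat B\|^2=\|B-BP\|^2+\sum_{i\le r}\|Bz_i-x_i\|^2\le\sum_{i>r}\sigma_i^2+\frac{r\mu b}2\le2\mu b\sum_i\log(1+t_i).$$
Because $z_i$ is orthogonal to $y_1,\dots,y_{i-1}$,
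$$\|Bz_i\|^2\le\sigma_i^2+\rho_i,\qquad\rho_i=\sum_{l<i}\langle f_l,z_i\rangle^2,\qquad\sum_{i\le r}\rho_i\le\frac{r\mu b}4.$$

The signed Elias gamma code represents an integer $q$ with at most $1+2\log_2(2|q|+1)$ bits. If $q$ is a nearest integer to $a$, this is at most $4+\log_2(1+a^2)$. By concavity, the rounding of a vector $v$ with at most $b$ entries takes at most $4b+b\log_2(1+\|v\|^2/(\mu b))$ bits.

Precede each pair $(x_i,y_i)$ by $k+1$ ones, a zero, and one bit identifying the strip. This takes $k+3\le2b$ bits. The total for the strip is at most
$$\sum_{i\le r}\Bigl(10b+2b\log_2(1+t_i)+\frac{\rho_i}{\mu\log2}\Bigr)\le b\sum_{i\le r}\bigl(11+3\log(1+t_i)\bigr)\le14b\sum_{i\le r}\log(1+t_i),$$
since $\log(1+t_i)>1$ for $i\le r$. A single zero ends the message. The errors in different strips are orthogonal, so summing proves part 1.

*Part 2.* Assume that the row strips contribute at least half of $\Phi=\Phi_\mu(A)$. The other case is symmetric. Fix $V$ and a matrix $Y$, and let $U'$ be an independent copy of $U$. Then
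$$\|UAV^T-Y\|^2+\|U'AV^T-Y\|^2\ge\tfrac12\|(U-U')A\|^2.$$
Since $U^{-1}U'$ is Haar distributed,
$$\bigl(\mathbb E_Ue^{-\|UAV^T-Y\|^2/\mu}\bigr)^2\le\mathbb E\,e^{-\|(I-U)A\|^2/(2\mu)}\le\prod_k\mathbb E\exp\Bigl(-\sum_{i\le\lceil m_k/2\rceil}s_{k,i}\bigl(1-(U_k)_{ii}\bigr)\Bigr).\tag{A.1}$$
Here $s_{k,i}=\sigma_i(Q_kAP_k)^2/\mu$, and the block $U_k$ is written in the left singular basis of the row strip.

Condition on the first $i-1$ columns of $U_k$. Then $(U_k)_{ii}$ is distributed as $\alpha\zeta$, where $0\le\alpha\le1$ and $\zeta$ is a coordinate of a uniform unit vector in dimension $m_k-i+1$. The variable $\beta=(1-\zeta)/2$ has the $\operatorname{Beta}(a,a)$ law, with
$$a=(m_k-i)/2\in[n_k/12,\ n_k].$$
If $G$ is an independent $\operatorname{Gamma}(2a)$ variable, then $\beta G$ is $\operatorname{Gamma}(a)$. Symmetry of $\zeta$ and Jensen's inequality give, for $s\ge0$,
$$\mathbb E\,e^{-s(1-\alpha\zeta)}\le\mathbb E\,e^{-2s\beta}\le\mathbb E\,e^{-s\beta G/a}=(1+s/a)^{-a}\le(1+s/n_k)^{-n_k/12}.$$

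Apply this successively, starting from the last column appearing in (A.1). The retained singular values account for at least half of each row strip's contribution to $\Phi$. Thus (A.1) is at most $e^{-\Phi/48}$. Taking square roots and using Kraft's inequality $\sum_c2^{-|c|}\le1$, we obtain
$$\mathbb E\,e^{-J(UAV^T)}\le\sum_ce^{-|c|}\,\mathbb E\,e^{-\|UAV^T-Y_c\|^2/\mu}\le e^{-\Phi/96}.$$
The last assertion of the theorem is Markov's inequality. ∎

## Appendix B. Proof of the upper bounds in Theorem 7.1

Suppose a continuous approximation map takes values in a cone $\Gamma$ that is a polynomial image of $\mathbb R^{N_0}$. The semialgebraic cone $\Gamma-\Gamma$ has dimension at most $2N_0$, so the kernel of a generic linear map into $\mathbb R^{2N_0}$ meets it only at zero. Such a map is injective on $\Gamma$. Composing with it gives a continuous scheme of size $2N_0$ with the same error.

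On $\mathcal O(A)$, the singular values of the strips are constant. Algorithm 1 therefore agrees there with a continuous matrix function, and its ranks are fixed. Its squared error plus $\mu$ times its number of factor entries is $\Theta_\mu(A)$. This proves $\mathcal W_\mu(\mathcal O(A))\le2\Theta_\mu(A)$.

For tensors, we may assume $T\ne0$. Fix the rank vectors that Algorithm 2 chooses for $T$, and let $S\in\mathcal H(T)$. On a discarded level, put $Y_k=0$, which causes squared error at most $\psi_k$. On any other level, let $B=\Delta_kS$. For each active $j$, write $\sigma_i=\sigma_i(B_{(j)})$ and set
$$t=\sigma_{3r_j+1}^2+\kappa,\qquad C_j=\varphi\bigl(B_{(j)}B_{(j)}^T\bigr),\qquad\varphi(x)=1-\frac t{\max(x,t)},$$
where $\kappa>0$. This is the shrinkage of squared singular values used in [13]. The operator $C_j$ depends continuously on $S$, has rank at most $3r_j$, and satisfies
$$\langle B,(I-C_j)B\rangle=\sum_i\min(\sigma_i^2,t)\le3\tau_{j,2r_j}(B)+3r_j\kappa\le3\tau_{j,r_j}(\Delta_kT)+3r_j\kappa.$$
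The last step uses the definition of the hull at rank $2r_j\ge2$.

Form $Y_k$ by Lemma 4.1 with $c=3$. The map $S\mapsto\sum_k\Delta_kY_k$ is continuous, and its values are parametrized by the cores of the $Y_k$. These have $N_0\le9\sum_kn_k\sum_jr_{k,j-1}r_{k,j}$ entries, summed over the retained levels. The resulting scheme satisfies
$$\varepsilon^2+2\mu N_0\le\tfrac92\Psi_\mu(T)+O(\kappa).$$
Taking $\kappa$ small completes the proof. ∎

The use of Kraft's inequality for a pointwise converse in Appendix A follows a standard method in lossy source coding; see [12].
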